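\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,bm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section} \numberwithin{theorem}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{On likelihood ratio comparisons of arbitrary order statistics in the scale model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_{k:n}^{\theta}$ be the $k$th order statistic of independent random variables with distribution functions $F(\theta_i t)$, $i=1,\ldots,n$. When $F$ is a gamma distribution with shape greater than one, we determine exactly, for every $k$ and $n$, the homogeneous samples from the same scale family whose $k$th order statistic is smaller, or larger, than $X_{k:n}^{\theta}$ in the likelihood ratio order. When the shape is at most one, we compare two heterogeneous samples: if no $\theta_i$ lies strictly between $\min_j\lambda_j$ and $\max_j\lambda_j$, then $X_{k:n}^{\lambda}\leq_{lr}X_{k:n}^{\theta}$ for all $k$ if and only if $\sum\theta_i\leq\sum\lambda_i$. The sufficiency parts are proved for general $F$, under monotonicity and convexity conditions involving its density, hazard rate and reverse hazard rate. A power transformation gives the corresponding characterizations for generalized gamma distributions.
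\end{abstract}

\section{Introduction}

Let $F$ be a lifetime distribution and let ${\bm\theta}=(\theta_1,\ldots,\theta_n)$ have positive coordinates. In the scale model with baseline $F$ one observes independent random variables $X_{\theta_i}\sim F(\theta_i t)$, $i=1,\ldots,n$. Their $k$th order statistic $X_{k:n}^{\theta}$ is the lifetime of a system that stops at the $k$th failure. \citet{KT15}, building on \citet{KFK11}, gave conditions on the reverse hazard rate of $F$ under which the largest order statistics of two multiple-outlier scale models are likelihood ratio ordered. Their argument uses the fact that the reverse hazard rate of a maximum is the sum of those of the observations. Here we develop a method that works for every $k$.

For arbitrary $k$, comparisons in the usual stochastic order go back to \citet{PP71}; see also \citet{Hu95}, \citet{BP06} and the review by \citet{BZ13}. Most work on the likelihood ratio order concerns $k=n$. Two-component and multiple-outlier models were studied by \citet{DKR97}, \citet{ZB12} and \citet{TK15}. A heterogeneous sample was compared with the homogeneous one at the arithmetic mean of the parameters by \citet{KX07} for exponential variables, and by \citet{ZB14} for gamma variables with shape at most one. Further sufficient conditions for maxima are due to \citet{WZ16} and \citet{W18}, and hazard rate characterizations for maxima to \citet{M19}.

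For $1<k<n$, the closest results known to us concern exponential variables. \citet{ZLB09} characterized the likelihood ratio order between a heterogeneous and a homogeneous sample when $k=2$. \citet{Yu16} characterized the hazard rate order for every $k$ and asked about the likelihood ratio order. His proof relies on the lack of memory of the exponential distribution, which other baselines do not have.

Our main application is to the generalized gamma distribution $GG(\beta,\alpha)$, with density
\[
f(t)=\frac{\beta}{\Gamma(\alpha/\beta)}\,t^{\alpha-1}e^{-t^{\beta}},\qquad t>0,\quad \alpha,\beta>0 .
\]
It is a gamma distribution when $\beta=1$ and a Weibull distribution when $\alpha=\beta$. The results take different forms on the two sides of the line $\alpha=\beta$.

Suppose first that $\alpha\leq\beta$, and that no $\theta_i$ lies strictly between the smallest and the largest coordinate of ${\bm\lambda}$. We show in Corollary \ref{cor:two} that
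\[
X_{k:n}^{\lambda}\leq_{lr}X_{k:n}^{\theta}\ \text{ for all }k
\iff \sum_{i=1}^n\theta_i^{\beta}\leq\sum_{i=1}^n\lambda_i^{\beta}.
\]
Both vectors may have $n$ distinct coordinates. The necessity here comes from $k=n$, and we do not claim it for a single $k<n$.

Suppose next that $\alpha>\beta$, which includes all gamma distributions with shape greater than one. The implication from right to left is then false. In this case we solve the comparison with a homogeneous sample completely, for each $k$ separately. For $a>0$ put
\begin{equation}\label{means}
M_k({\bm\theta};a)=\frac{\sum_{|S|=k}\bigl(\prod_{i\in S}\theta_i^{a}\bigr)\sum_{i\in S}\theta_i}{k\sum_{|S|=k}\prod_{i\in S}\theta_i^{a}},
\qquad
m_k({\bm\theta})=\frac{1}{n-k+1}\sum_{i=1}^{n-k+1}\theta_{(i)},
\end{equation}
where $S$ runs over subsets of $\{1,\ldots,n\}$ and $\theta_{(1)}\leq\cdots\leq\theta_{(n)}$. Let $Y_{k:n}$ be the $k$th order statistic of $n$ independent variables with common distribution $F(\lambda t)$, and let ${\bm\theta}^{\beta}=(\theta_1^\beta,\ldots,\theta_n^\beta)$. Theorem \ref{th:exact} states that, for $\alpha>\beta$ and all $k$, $n$ and ${\bm\theta}$,
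\begin{align*}
Y_{k:n}\leq_{lr}X_{k:n}^{\theta}&\iff\lambda^{\beta}\geq M_k({\bm\theta}^{\beta};\alpha/\beta),\\
X_{k:n}^{\theta}\leq_{lr}Y_{k:n}&\iff\lambda^{\beta}\leq m_k({\bm\theta}^{\beta}).
\end{align*}

Section \ref{sec:def} fixes the notation and expresses the likelihood ratio order through the random set of components that fail first. Section \ref{sec:two} compares two heterogeneous samples, and Section \ref{sec:hom} compares a heterogeneous sample with a homogeneous one. In both sections we treat a general baseline before turning to the generalized gamma family.

\section{Basic definitions}\label{sec:def}

The words \emph{increasing} and \emph{decreasing} are used in the weak sense.

\begin{definition}
Let $X$ and $Y$ have distribution functions $F_X,F_Y$ and positive densities $f_X,f_Y$ on $(0,\infty)$. We write
\begin{itemize}
\item[a)] $X\leq_{st}Y$ (usual stochastic order) if $F_Y\leq F_X$,
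\item[b)] $X\leq_{rh}Y$ (reverse hazard rate order) if $F_Y/F_X$ is increasing,
\item[c)] $X\leq_{lr}Y$ (likelihood ratio order) if $f_Y/f_X$ is increasing.
\end{itemize}
\end{definition}

One has c) $\Rightarrow$ b) $\Rightarrow$ a), and all three orders are unchanged when both variables are raised to the same positive power; see \citet{SS07}.

\begin{definition}
We write ${\bm\lambda}\overset{w}{\leq}{\bm\theta}$ (weak majorization) if $\sum_{i=1}^{j}\theta_{(i)}\leq\sum_{i=1}^{j}\lambda_{(i)}$ for $j=1,\ldots,n$.
\end{definition}

We always assume that the baseline density $f$ is positive and twice continuously differentiable on $(0,\infty)$. Let $\bar F=1-F$, $h=f/\bar F$ and $r=f/F$, and define
\[
\psi(t)=tr(t),\qquad \phi(t)=th(t),\qquad \zeta(t)=1+\frac{tf'(t)}{f(t)},\qquad x(t)=\frac{F(t)}{\bar F(t)}=\frac{\phi(t)}{\psi(t)}.
\]
Put also $\kappa=\psi-\zeta$, $\chi=\phi+\zeta$ and $\omega=\psi+\phi=\kappa+\chi$. Differentiation gives
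\begin{equation}\label{elast}
\kappa(t)=-\frac{t\psi'(t)}{\psi(t)},\qquad \chi(t)=\frac{t\phi'(t)}{\phi(t)},\qquad \omega(t)=\frac{tx'(t)}{x(t)}.
\end{equation}
We shall use the following conditions.
\begin{itemize}
\item[(R)] $\psi$ is decreasing and convex, and $\kappa$ is increasing.
\item[(H1)] $\phi$ is increasing and concave, and $\chi$ is increasing.
\item[(H2)] $\phi$ is increasing and convex, and $\chi$ is decreasing.
\end{itemize}
Condition (R) is the hypothesis of Theorems 4.2 and 4.6 of \citet{KT15}, namely that $tr(t)$ and $tr'(t)/r(t)$ decrease and $t^2r'(t)$ increases. It implies that $\kappa\geq0$ and that $\zeta$ is decreasing. Conditions (H1) and (H2) are two counterparts of (R) for the hazard rate, and each implies $\chi\geq0$.

Fix $1\leq k\leq n$. A \emph{configuration} is a pair of sets $L\subset S\subset\{1,\ldots,n\}$ with $|L|=k-1$ and $|S|=k$. We denote by $I$ the element of $S\setminus L$ and by $U$ the complement of $S$. For ${\bm u}\in(0,\infty)^n$, let $P_u$, with expectation $E_u$, be the probability on configurations proportional to
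\begin{equation}\label{weight}
\phi(u_I)\prod_{j\in L}x(u_j)=\prod_{j\in S}\phi(u_j)\prod_{j\in L}\frac{1}{\psi(u_j)} .
\end{equation}
When ${\bm u}=t{\bm\theta}$, this is the law of the sets of the first $k-1$ and the first $k$ components to fail, given $X_{k:n}^{\theta}=t$. Consider the random functions
\begin{equation}\label{g}
g_j=-\phi+\chi\,\ind\{j\in S\}+\kappa\,\ind\{j\in L\}.
\end{equation}
Thus $g_j$ equals $\psi$, $\zeta$ or $-\phi$ according as $j\in L$, $j=I$ or $j\in U$. Finally, set
\[
T({\bm z})=\sum_{j=1}^n g_j(z_j),\qquad H({\bm u})=E_uT({\bm u}).
\]
For a constant vector, $T(c,\ldots,c)$ is not random, and it equals
\[
H_0(c)=(k-1)\psi(c)+\zeta(c)-(n-k)\phi(c).
\]

The next lemma is the familiar formula for the logarithmic derivative of a mixture, applied to the density of an order statistic \citep{VV72}.

\begin{lemma}\label{lem:score}
$X_{k:n}^{\lambda}\leq_{lr}X_{k:n}^{\theta}$ if and only if $H(t{\bm\lambda})\leq H(t{\bm\theta})$ for all $t>0$.
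\end{lemma}

\begin{proof}
With ${\bm u}=t{\bm\theta}$, the density of $X_{k:n}^{\theta}$ satisfies
\[
tf_{k:n}^{\theta}(t)=\sum_{(L,S)}u_If(u_I)\prod_{j\in L}F(u_j)\prod_{j\in U}\bar F(u_j).
\]
Each term is $\prod_{j=1}^n\bar F(u_j)$ times the weight (\ref{weight}), and the operator $t\,d/dt$ multiplies that term by $T({\bm u})$. Hence $t\frac{d}{dt}\log\bigl(tf_{k:n}^{\theta}(t)\bigr)=H(t{\bm\theta})$. Subtracting the same identity for ${\bm\lambda}$ gives the result.
\end{proof}

We shall often use Chebyshev's inequality: two increasing functions of one random variable have nonnegative covariance.

\section{Likelihood ratio ordering results for two heterogeneous samples}\label{sec:two}

Weak majorization alone does not give the likelihood ratio order; see Example 4.10 of \citet{TK15}. For instance, take an exponential baseline, ${\bm\lambda}=(1,3)$ and ${\bm\theta}=(1,2)$. The ratio $f_{2:2}^{\theta}/f_{2:2}^{\lambda}$ tends to $1$ at infinity, so it could be increasing only if the two densities were equal. In this example a coordinate of ${\bm\theta}$ falls inside the range of ${\bm\lambda}$. We exclude this by assuming that
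\begin{equation}\label{gap}
\theta_i\notin\bigl(\lambda_{(1)},\lambda_{(n)}\bigr),\qquad i=1,\ldots,n .
\end{equation}
This is no restriction when ${\bm\lambda}$ is constant. Under (\ref{gap}) the differences $\theta_{(i)}-\lambda_{(i)}$ are first nonpositive and then nonnegative, so ${\bm\lambda}\overset{w}{\leq}{\bm\theta}$ is equivalent to $\sum\theta_i\leq\sum\lambda_i$.

\begin{theorem}\label{th:two}
Let the baseline $F$ satisfy (R) and (H1), and assume that $tf'(t)/f(t)$ is convex. If (\ref{gap}) holds, then
\[
{\bm\lambda}\overset{w}{\leq}{\bm\theta}\ \Rightarrow\ X_{k:n}^{\lambda}\leq_{lr}X_{k:n}^{\theta},\qquad k=1,\ldots,n .
\]
\end{theorem}

\begin{proof}
Fix $k$ and $t$, arrange both vectors increasingly, and put ${\bm u}=t{\bm\lambda}$ and ${\bm w}=t{\bm\theta}$. By Lemma \ref{lem:score} we must show that $H({\bm w})\geq H({\bm u})$. By the assumptions, every $g_j$ is decreasing and convex.

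Let $p$ be the number of indices $i$ with $w_i\leq u_1$. By (\ref{gap}), $w_i\geq u_n$ for $i>p$. Since $\sum w_i\leq\sum u_i$, we have $p\geq1$. If $p=n$, then $H({\bm w})\geq H_0(u_1)\geq H({\bm u})$. So assume $p<n$, and let $A=\{1,\ldots,p\}$ and $B=\{p+1,\ldots,n\}$.

\emph{Step 1. Under $P_u$ and under $P_w$, the probabilities of $\{i\in L\}$ and $\{i\in S\}$ are increasing in $i$.}

Let $i<j$. Exchanging the labels $i$ and $j$ maps the configurations with $i\in L$, $j\notin L$ bijectively onto those with $j\in L$, $i\notin L$. It does not decrease the weight (\ref{weight}), because $\phi$ and $1/\psi$ are increasing. The same argument applies to $S$.

\emph{Step 2. We have}
\begin{equation}\label{counts}
E_w|L\cap B|\geq E_u|L\cap B|,\qquad E_w|S\cap B|\geq E_u|S\cap B|,
\end{equation}
\emph{and the opposite inequalities hold with $A$ in place of $B$.}

Let $N=|L\cap B|+|S\cap B|$, so that $|L\cap B|=\lfloor N/2\rfloor$ and $|S\cap B|=\lceil N/2\rceil$. For $G=A$ or $G=B$, define $Z_m(G,{\bm u})$, $0\leq m\leq2|G|$, by
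\begin{align*}
Z_{2j}(G,{\bm u})&=\sum_{|K|=j}\ \prod_{l\in K}x(u_l),\\
Z_{2j+1}(G,{\bm u})&=\sum_{|K|=j}\Bigl(\prod_{l\in K}x(u_l)\Bigr)\sum_{i\in G\setminus K}\phi(u_i)
=\sum_{|K|=j+1}\Bigl(\prod_{l\in K}x(u_l)\Bigr)\sum_{i\in K}\psi(u_i),
\end{align*}
where $K$ runs over subsets of $G$. Then $P_u(N=m)$ is proportional to $Z_m(B,{\bm u})Z_{2k-1-m}(A,{\bm u})$.

The ratio $Z_{2j+1}/Z_{2j}$ is $|G|-j$ times a weighted average of the numbers $\phi(u_i)$, $i\in G$. The ratio $Z_{2j+1}/Z_{2j+2}$ is $j+1$ times a weighted average of the numbers $\psi(u_i)$, $i\in G$. Every $w_i$ with $i\in B$ is at least as large as every coordinate of ${\bm u}$. Since $\phi$ increases and $\psi$ decreases, it follows that $Z_m(B,{\bm w})/Z_m(B,{\bm u})$ is increasing in $m$. In the same way, $Z_m(A,{\bm w})/Z_m(A,{\bm u})$ is decreasing in $m$. Therefore $P_w(N=m)/P_u(N=m)$ is increasing on the common support, and $N$ is stochastically larger under $P_w$. This proves (\ref{counts}). The statement for $A$ follows because $|L|$ and $|S|$ are fixed.

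\emph{Step 3. Comparison through a vector with two values.}

Let $z_i=u_1$ for $i\in A$ and $z_i=u_n$ for $i\in B$. Write $H({\bm w})-H({\bm u})=\Delta_1+\Delta_2+\Delta_3$, where
\[
\Delta_1=E_u[T({\bm z})-T({\bm u})],\quad
\Delta_2=E_wT({\bm z})-E_uT({\bm z}),\quad
\Delta_3=E_w[T({\bm w})-T({\bm z})].
\]
By (\ref{g}), $T({\bm z})$ is a constant plus
\[
\bigl(\chi(u_n)-\chi(u_1)\bigr)|S\cap B|+\bigl(\kappa(u_n)-\kappa(u_1)\bigr)|L\cap B| ,
\]
so $\Delta_2\geq0$ by (\ref{counts}).

Since $\chi',\kappa'\geq0$, Step 1 and (\ref{g}) show that $E_ug_i'(s)$ and $E_wg_i'(s)$ are increasing in $i$. They are also nonpositive and increasing in $s$. Hence the numbers $d_i=E_ug_i'(u_i)$ satisfy $d_1\leq\cdots\leq d_n\leq0$. As $z_i-u_i$ is nonpositive on $A$ and nonnegative on $B$, convexity gives
\[
\Delta_1\geq\sum_{i=1}^n d_i(z_i-u_i)\geq d_p\sum_{i=1}^n(z_i-u_i).
\]

Next let $b_i=E_wg_i'(z_i)$, and let $b_A$ and $b_B$ be the averages of the $b_i$ over $A$ and over $B$. By (\ref{g}) and Step 2,
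\[
b_B\geq\frac1{|B|}\sum_{i\in B}E_ug_i'(u_n)\geq\frac1{|B|}\sum_{i\in B}d_i\geq d_p ,
\]
and likewise
\[
b_A\leq\frac1{|A|}\sum_{i\in A}E_ug_i'(u_1)\leq\frac1{|A|}\sum_{i\in A}d_i\leq d_p .
\]
Within each of $A$ and $B$, both $b_i$ and $w_i-z_i$ are increasing in $i$. Moreover, $w_i-z_i$ is nonpositive on $A$ and nonnegative on $B$. Convexity and Chebyshev's inequality now give
\[
\Delta_3\geq\sum_{i=1}^n b_i(w_i-z_i)\geq b_A\sum_{i\in A}(w_i-z_i)+b_B\sum_{i\in B}(w_i-z_i)\geq d_p\sum_{i=1}^n(w_i-z_i).
\]
Adding the three bounds, we obtain $H({\bm w})-H({\bm u})\geq d_p\sum_i(w_i-u_i)\geq0$.
\end{proof}

We now verify our conditions for gamma baselines. The convexity of $\psi$ is due to \citet{KFK11}, and the monotonicity of $\kappa$ for $a\leq1$ is contained in Lemma 4.3 of \citet{KT15}. We include a short proof of all the properties that we need.

\begin{lemma}\label{lem:gamma}
Let $F$ be the gamma distribution with shape $a>0$. Then $\zeta(t)=a-t$, $\psi(0+)=a$, and (R) holds. Moreover, (H1) holds if $a\leq1$ and (H2) holds if $a\geq1$.
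\end{lemma}

\begin{proof}
The formula for $\zeta$ is immediate. By (\ref{elast}), both $z=\phi$ and $z=-\psi$ solve $tz'=z(a-t+z)$. Two differentiations yield
\begin{equation}\label{ode}
tz'''=(a-2-t+2z)z''+2z'(z'-1).
\end{equation}

We have $1/\psi(t)=\int_0^1(1-y)^{a-1}e^{ty}dy$. Thus $\kappa(t)/t$ is the mean of the density proportional to this integrand, and its derivative is the variance. Hence $\kappa>0$ and $\kappa'=1+\psi'>0$, so that $-1<\psi'<0$. Expanding the integral gives $\psi(0)=a$ and $\psi''(0)=2a/((a+1)^2(a+2))>0$. By (\ref{ode}), $\psi'''>0$ at any positive zero of $\psi''$. So $\psi''$ cannot have a first zero, and (R) follows.

Similarly, $1/\phi(t)=\int_0^\infty(1+y)^{a-1}e^{-ty}dy$. Let $V$ have density proportional to this integrand, and put $\mu(t)=E[1/(1+V)]$. Then $0<\mu<1$ and $\mu'=-\Cov(V,1/(1+V))>0$. Integration by parts gives
\[
\phi(t)=t-(a-1)\mu(t),\qquad \chi(t)=a-(a-1)\mu(t)>0 .
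\]
Hence $\phi'>0$, and $\chi$ is monotone in the required direction. It remains to show that $\mu$ is concave when $a\neq1$. Equation (\ref{ode}) becomes
\[
t\mu'''=(a-2-t+2\phi)\mu''+2\phi'\mu',
\]
so $\mu'''>0$ at any zero of $\mu''$. If $\mu''(t_0)\geq0$, then $\mu''>0$ on $(t_0,\infty)$. Since $\mu'>0$, this would make $\mu$ unbounded, a contradiction.
\end{proof}

The next lemma gives a necessary condition in terms of the mean $M_k$ defined in (\ref{means}). Observe that $M_n({\bm\theta};a)$ is the arithmetic mean.

\begin{lemma}\label{lem:nec}
Let $F$ be the gamma distribution with shape $a$, and suppose that $a>1$ or $k=n$. If $X_{k:n}^{\lambda}\leq_{rh}X_{k:n}^{\theta}$, then $M_k({\bm\theta};a)\leq M_k({\bm\lambda};a)$.
\end{lemma}

\begin{proof}
As $t\to0$, we have $\Gamma(a+1)F(t)=t^a\bigl(1-\frac{a}{a+1}t+O(t^2)\bigr)$. By inclusion and exclusion,
\[
P(X_{k:n}^{\theta}\leq t)=\sum_{|S|=k}\prod_{i\in S}F(\theta_it)+O\bigl(t^{(k+1)a}\bigr).
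\]
The error term is absent when $k=n$, and it is $o(t^{ka+1})$ when $a>1$. Therefore, for some constant $C>0$,
\[
\frac{P(X_{k:n}^{\theta}\leq t)}{P(X_{k:n}^{\lambda}\leq t)}
=C\Bigl(1+\frac{ka}{a+1}\bigl(M_k({\bm\lambda};a)-M_k({\bm\theta};a)\bigr)t+o(t)\Bigr).
\]
If this ratio is increasing, the coefficient of $t$ is nonnegative.
\end{proof}

\begin{corollary}\label{cor:two}
Let the baseline be $GG(\beta,\alpha)$ with $\alpha\leq\beta$, and suppose that (\ref{gap}) holds. The following statements are equivalent:
\begin{itemize}
\item[a)] $\sum_{i=1}^n\theta_i^{\beta}\leq\sum_{i=1}^n\lambda_i^{\beta}$;
\item[b)] $X_{k:n}^{\lambda}\leq_{lr}X_{k:n}^{\theta}$ for all $k=1,\ldots,n$;
\item[c)] $X_{n:n}^{\lambda}\leq_{rh}X_{n:n}^{\theta}$.
\end{itemize}
\end{corollary}

\begin{proof}
The $\beta$th powers of the observations follow the scale model with a gamma baseline of shape $a=\alpha/\beta\leq1$. Their parameter vectors ${\bm\lambda}^{\beta}$ and ${\bm\theta}^{\beta}$ again satisfy (\ref{gap}). So a) implies b) by Theorem \ref{th:two} and Lemma \ref{lem:gamma}. Clearly b) implies c), and c) implies a) by Lemma \ref{lem:nec}.
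\end{proof}

The multiple-outlier vectors in Theorems 4.2 and 4.6 of \citet{KT15} satisfy (\ref{gap}) and a). Thus, for the baselines $GG(\beta,\alpha)$ with $\alpha\leq\beta\leq1$ to which they apply those theorems, their conclusion holds for every order statistic. Taking ${\bm\lambda}$ constant extends the comparisons of \citet{KX07} and \citet{ZB14} recalled in the introduction from $k=n$ to all $k$.

The restriction $\alpha\leq\beta$ is needed for each $k<n$, even with a single outlier. Indeed, let $a=\alpha/\beta>1$ and $k<n$. The function
\[
M_k\bigl((\varepsilon,1,\ldots,1);a\bigr)=1-\frac{(1-\varepsilon)\varepsilon^a}{k\varepsilon^a+n-k}
\]
is strictly decreasing for small $\varepsilon>0$. The vectors given by ${\bm\theta}^{\beta}=(\varepsilon,1,\ldots,1)$ and ${\bm\lambda}^{\beta}=(2\varepsilon,1,\ldots,1)$ then satisfy (\ref{gap}) and a). Nevertheless, by Lemma \ref{lem:nec}, even $X_{k:n}^{\lambda}\leq_{rh}X_{k:n}^{\theta}$ fails.

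\section{Likelihood ratio ordering results for heterogeneous and homogeneous samples}\label{sec:hom}

We now turn to baselines satisfying (H2). Throughout this section ${\bm\theta}$ is arbitrary, and $Y_{k:n}$ is the $k$th order statistic of $n$ independent variables with distribution $F(\lambda t)$. The functions $\kappa$ and $\chi$ in (\ref{g}) now move in opposite directions, so we need finer information on the random configuration.

We use two published results. A real polynomial is called \emph{stable} if it has no zero at which all the variables have positive imaginary part. Differentiating a stable polynomial, or setting one of its variables equal to $0$, gives a stable polynomial or the zero polynomial. If $\Pi$ is stable and of degree at most one in each variable, then
\begin{equation}\label{rayleigh}
\Pi\,\partial_i\partial_j\Pi\leq\partial_i\Pi\,\partial_j\Pi\qquad\text{at every real point};
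\end{equation}
see \citet{Br07}, and \citet{BBL09} for the use of this fact to prove negative dependence. The second result is the FKG inequality \citep{FKG71}. It says that if a probability $Q$ on a finite distributive lattice satisfies $Q(S\vee S')Q(S\wedge S')\geq Q(S)Q(S')$, then any two increasing functions have nonnegative covariance.

For positive weights ${\bm y}=(y_1,\ldots,y_n)$, let $Q_y^{(j)}$ be the probability on $j$-element subsets $K$ of $\{1,\ldots,n\}$ that is proportional to $\prod_{i\in K}y_i$.

\begin{lemma}\label{lem:cov}
Let ${\bm y}$ and ${\bm b}$ be positive vectors, and give each configuration a probability proportional to $b_I\prod_{j\in L}y_j$.
\begin{itemize}
\item[a)] The events $\{i\in L\}$ and $\{j\in L\}$, $i\neq j$, have nonpositive covariance. Moreover, if $(\xi_i-\xi_j)(\rho_i-\rho_j)\geq0$ for all $i,j$, then
\[
\Cov\Bigl(\sum_{j\in L}\xi_j,\sum_{j\in L}\rho_j\Bigr)\geq0 .
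\]
\item[b)] If $y_i$, $b_i$, $\xi_i$ and $\rho_i$ are all increasing in $i$, then
\[
\Cov\Bigl(\xi_I,\sum_{j\in L}\rho_j\Bigr)\leq0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) Up to a positive factor, $\Pi({\bm z})=E\prod_{j\in L}z_j$ is the coefficient of $vw^{n-k}$ in the stable polynomial $\prod_{j=1}^n(y_jz_j+b_jv+w)$. Hence $\Pi$ is stable. Inequality (\ref{rayleigh}) at $(1,\ldots,1)$ says that $c_{ij}=\Cov(\ind\{i\in L\},\ind\{j\in L\})\leq0$ for $i\neq j$. Since $|L|$ is fixed, $\sum_jc_{ij}=0$ for every $i$. Thus the covariance of the two sums equals
\[
-\sum_{i<j}c_{ij}(\xi_i-\xi_j)(\rho_i-\rho_j)\geq0 .
\]
Taking ${\bm b}$ constant shows that a) also holds when $L$ has the law $Q=Q_y^{(k-1)}$.

b) An increasing sequence is a constant plus a nonnegative combination of indicators of the sets $\{l,\ldots,n\}$, $2\leq l\leq n$. Let $B$ and $C$ be two such sets, and put $N_C=|L\cap C|$. It suffices to prove that
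\begin{equation}\label{BC}
E[N_C\mid I\in B]\leq E[N_C\mid I\notin B].
\end{equation}

Suppose first that $C\subset B$. For a set $G$ put $W_G=\sum_{i\in G}b_i-\sum_{i\in L\cap G}b_i$. Then
\[
E[N_C\mid I\in G]=E_Q[N_CW_G]/E_Q[W_G].
\]
The sequences $\ind\{i\in C\}$ and $b_i\ind\{i\in B\}$ are both increasing, so $\Cov_Q(N_C,W_B)\leq0$ by a). The sets $C$ and $B^c$ are disjoint, so $\Cov_Q(N_C,W_{B^c})\geq0$ by the first assertion of a). Hence the left side of (\ref{BC}) is at most $E_QN_C$, and the right side is at least $E_QN_C$.

Suppose now that $B\subset C$. Take $i\notin B$ and $j\in B$, so that $y_i\leq y_j$ and $j\in C$. Given $I$, the set $L$ is drawn from the other $n-1$ indices with probability proportional to the product of its weights. Passing from $I=j$ to $I=i$ therefore amounts to raising one weight from $y_i$ to $y_j$. The derivative of the inclusion probability of any other index with respect to the logarithm of that weight is a covariance, which is nonpositive by a) (and zero if $k=n$). Thus
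\[
P(l\in L\mid I=i)\leq P(l\in L\mid I=j)
\]
for $l\notin\{i,j\}$, and this is trivial for $l=i$. Summing over $l\notin C$ and using $|L|=k-1$, we get $E[N_C\mid I=i]\geq E[N_C\mid I=j]$. This proves (\ref{BC}).
\end{proof}

\begin{lemma}\label{lem:fkg}
Let $u_1\leq\cdots\leq u_n$, let $Q=Q_y^{(k)}$, and let $g$ be increasing. Suppose that a probability $P$ on $k$-element sets is such that $P(S)/Q(S)$ is a symmetric function of $(u_j)_{j\in S}$, increasing in each argument. Then
\[
E_P\sum_{j\in S}g(u_j)\geq E_Q\sum_{j\in S}g(u_j).
\]
The inequality is reversed if $P(S)/Q(S)$ is decreasing in each argument.
\end{lemma}

\begin{proof}
Identify a set with the increasing list of its elements. These lists form a distributive lattice under coordinatewise maximum and minimum, and $Q(S\vee S')Q(S\wedge S')=Q(S)Q(S')$. Apply the FKG inequality to $\pm P(S)/Q(S)$ and $\sum_{j\in S}g(u_j)$.
\end{proof}

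We can now bound $X_{k:n}^{\theta}$ from below. The main step replaces the odds $x$ in (\ref{weight}) by a function that grows no faster than $t^a$, and shows that this can only lower the mean of $T$.

\begin{theorem}\label{th:lower}
Let the baseline $F$ satisfy (R) and (H2), with $a=\psi(0+)<\infty$, and assume that $tf'(t)/f(t)$ is convex. Then, for $1\leq k\leq n$,
\[
\lambda\geq M_k({\bm\theta};a)\ \Rightarrow\ Y_{k:n}\leq_{lr}X_{k:n}^{\theta}.
\]
\end{theorem}

\begin{proof}
Fix $t$, arrange ${\bm u}=t{\bm\theta}$ increasingly, and put $c=M_k({\bm u};a)=tM_k({\bm\theta};a)$. Since $H_0$ is decreasing, by Lemma \ref{lem:score} it suffices to show that $H({\bm u})\geq H_0(c)$.

\emph{Step 1. Truncation of the odds.}

We have $\phi(0+)=0$, because $\phi=\psi x$. So $\omega=\psi+\phi$ is convex with $\omega(0+)=a$, and $(\omega(s)-a)/s$ is increasing. Define
\[
\rho(s)=\int_0^s\frac{\max\{\omega(y)-a,0\}}{y}\,dy,\qquad \tilde x(s)=x(s)e^{-\rho(s)} .
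\]
By (\ref{elast}), $s\tilde x'(s)/\tilde x(s)=\min\{\omega(s),a\}$. Since $\chi$ is decreasing and $\chi\leq\omega$, we have $0\leq\chi\leq\min\{\omega,a\}$. Consequently
\begin{equation}\label{mono}
\tilde x\ \text{ and }\ \frac{\tilde x}{\phi}\ \text{ are increasing},\qquad
\frac{\tilde x(s)}{s^a}\ \text{ and }\ \frac{\phi(s)}{s^a}\ \text{ are decreasing}.
\end{equation}
If $\rho(s')>\rho(s)$, then $s'>s$ and $\omega(s')>a$. Convexity then gives $\omega(s)\leq\max\{a,\omega(s')\}=\omega(s')$. Thus
\begin{equation}\label{comon}
\bigl(\omega(s')-\omega(s)\bigr)\bigl(\rho(s')-\rho(s)\bigr)\geq0\qquad\text{for all }s,s'>0 .
\end{equation}

For $0\leq\tau\leq1$, let $P^{\tau}$, with expectation $E^{\tau}$, be the probability on configurations proportional to
\[
\phi(u_I)\prod_{j\in L}\tilde x(u_j)e^{\tau\rho(u_j)} .
\]
Then $P^1=P_u$. By (\ref{g}), $T({\bm u})=-\sum_{j=1}^n\phi(u_j)+\sum_{j\in L}\omega(u_j)+\chi(u_I)$. Hence
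\[
\frac{d}{d\tau}E^{\tau}T({\bm u})
=\Cov^{\tau}\Bigl(\sum_{j\in L}\omega(u_j),\sum_{j\in L}\rho(u_j)\Bigr)
+\Cov^{\tau}\Bigl(\chi(u_I),\sum_{j\in L}\rho(u_j)\Bigr).
\]
The first covariance is nonnegative by (\ref{comon}) and Lemma \ref{lem:cov} a). The second is nonnegative by Lemma \ref{lem:cov} b) with $\xi_i=-\chi(u_i)$. Therefore $H({\bm u})\geq E^0T({\bm u})$.

\emph{Step 2. Reduction to the set $S$.}

We may also write $T({\bm u})=\sum_{j\in S}\psi(u_j)-\kappa(u_I)-\sum_{j\in U}\phi(u_j)$. Under $P^0$ and given $S$, the index $I$ equals $i\in S$ with probability proportional to $\phi(u_i)/\tilde x(u_i)$, which is decreasing in $i$. Since $\kappa$ is increasing, Chebyshev's inequality gives $E^0[\kappa(u_I)\mid S]\leq k^{-1}\sum_{j\in S}\kappa(u_j)$. It follows that
\begin{equation}\label{split}
H({\bm u})\geq E^0\sum_{j\in S}\gamma(u_j)-E^0\sum_{j\in U}\phi(u_j),
\qquad \gamma=\frac{(k-1)\psi+\zeta}{k}.
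\end{equation}
The function $\gamma$ is decreasing and convex.

Let $Q_a$ and $Q_\phi$ be the laws $Q_y^{(k)}$ with weights $y_j=u_j^a$ and $y_j=\phi(u_j)$, respectively. By the definition of $c$, we have $E_{Q_a}\sum_{j\in S}u_j=kc$. The probability $P^0(S)$ is proportional to $\sum_{i\in S}\phi(u_i)\prod_{j\in S\setminus\{i\}}\tilde x(u_j)$. By (\ref{mono}), the ratios $P^0(S)/Q_a(S)$ and $Q_\phi(S)/Q_a(S)$ are decreasing in each argument, while $P^0(S)/Q_\phi(S)$ is increasing. Lemma \ref{lem:fkg} gives
\begin{equation}\label{fkg1}
E^0\sum_{j\in S}u_j\leq kc,\qquad E_{Q_\phi}\sum_{j\in S}u_j\leq kc,
\end{equation}
and, on passing to complements,
\begin{equation}\label{fkg2}
E^0\sum_{j\in U}\phi(u_j)\leq E_{Q_\phi}\sum_{j\in U}\phi(u_j).
\end{equation}
By Jensen's inequality and (\ref{fkg1}), the first expectation in (\ref{split}) is at least $k\gamma(c)$. This completes the proof when $k=n$.

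\emph{Step 3. The surviving components.}

Let $k<n$, and let $\sigma_l$ be the average of $\prod_{j\in K}\phi(u_j)$ over all $l$-element sets $K$. Counting terms and using Maclaurin's inequality, we get
\[
E_{Q_\phi}\sum_{j\in U}\phi(u_j)=(n-k)\frac{\sigma_{k+1}}{\sigma_k}\leq(n-k)\sigma_k^{1/k}.
\]
Jensen's inequality for $y\log y$, applied to the products that define $\sigma_k$, gives
\[
\log\sigma_k\leq E_{Q_\phi}\sum_{j\in S}\log\phi(u_j).
\]
The function $\log\phi$ is increasing and concave, since its derivative is $\chi(s)/s$. So, by (\ref{fkg1}), the right side is at most $k\log\phi(c)$. In view of (\ref{fkg2}), the second expectation in (\ref{split}) is at most $(n-k)\phi(c)$. Therefore
\[
H({\bm u})\geq k\gamma(c)-(n-k)\phi(c)=H_0(c),
\]
as required.
\end{proof}

The next result gives the bound in the other direction.

\begin{theorem}\label{th:upper}
Let the baseline $F$ satisfy (R) and (H2), with $\psi(0+)<\infty$, and assume that $tf'(t)/f(t)$ is concave. Then, for $1\leq k\leq n$,
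\[
\lambda\leq m_k({\bm\theta})\ \Rightarrow\ X_{k:n}^{\theta}\leq_{lr}Y_{k:n}.
\]
\end{theorem}

\begin{proof}
Put ${\bm u}=t{\bm\theta}$ and $c=t\lambda$. We must show that $H({\bm u})\leq H_0(c)$. The hypothesis on $\lambda$ says that
\begin{equation}\label{sets}
\sum_{j\in K}(u_j-c)\geq0\qquad\text{whenever }|K|=n-k+1 .
\end{equation}
The concave functions $\zeta$ and $-\phi$ lie below their tangents at $c$, and $\zeta'+\phi'=\chi'$. Hence
\[
\zeta(u_I)-\sum_{j\in U}\phi(u_j)\leq\zeta(c)-(n-k)\phi(c)+\chi'(c)(u_I-c)-\phi'(c)\sum_{j\notin L}(u_j-c).
\]
Given $L$, the index $I$ equals $i\notin L$ with probability proportional to $\phi(u_i)$. Chebyshev's inequality and (\ref{sets}) give $E_uu_I\geq c$. Since $\chi'\leq0\leq\phi'$, a second use of (\ref{sets}) yields
\begin{equation}\label{up1}
E_u\Bigl[\zeta(u_I)-\sum_{j\in U}\phi(u_j)\Bigr]\leq\zeta(c)-(n-k)\phi(c).
\end{equation}
This settles the case $k=1$.

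Let $k\geq2$. Since $\phi$ is convex and $\phi(0+)=0$, the hazard rate $h$ is increasing. So $q=-x\psi'=h\kappa$ is nonnegative and increasing. For every $s>0$,
\begin{equation}\label{tangent}
x(s)\bigl(\psi(c)-\psi(s)\bigr)=\int_c^s\frac{x(s)}{x(y)}\,q(y)\,dy\geq q(c)(s-c),
\end{equation}
because the integrand is at least $q(c)$ when $s\geq c$ and at most $q(c)$ when $s\leq c$.

Choose $J$ uniformly from $L$. Given $I$ and $L\setminus\{J\}$, the index $J$ ranges over the set $K$ of the remaining $n-k+1$ indices, with probabilities proportional to $x(u_j)$. Summing (\ref{tangent}) over $s=u_j$, $j\in K$, and using (\ref{sets}), we see that the conditional mean of $\psi(u_J)$ is at most $\psi(c)$. Thus $E_u\sum_{j\in L}\psi(u_j)\leq(k-1)\psi(c)$. Adding this to (\ref{up1}) gives $H({\bm u})\leq H_0(c)$.
\end{proof}

For a gamma baseline $tf'(t)/f(t)$ is linear. Both theorems therefore apply when the shape exceeds one, and both of their conditions turn out to be necessary.

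\begin{theorem}\label{th:exact}
Let the baseline be $GG(\beta,\alpha)$ with $\alpha>\beta$. For all $1\leq k\leq n$, ${\bm\theta}\in(0,\infty)^n$ and $\lambda>0$,
\begin{align}
Y_{k:n}\leq_{lr}X_{k:n}^{\theta}&\iff Y_{k:n}\leq_{rh}X_{k:n}^{\theta}\iff\lambda^{\beta}\geq M_k({\bm\theta}^{\beta};\alpha/\beta),\label{ex1}\\
X_{k:n}^{\theta}\leq_{lr}Y_{k:n}&\iff X_{k:n}^{\theta}\leq_{st}Y_{k:n}\iff\lambda^{\beta}\leq m_k({\bm\theta}^{\beta}).\label{ex2}
\end{align}
\end{theorem}

\begin{proof}
After raising the observations to the power $\beta$, we may assume that $\beta=1$ and that $F$ is gamma with shape $a>1$. By Lemma \ref{lem:gamma} and Theorems \ref{th:lower} and \ref{th:upper}, the last condition in each line implies the first. The first implies the second. In (\ref{ex1}), the second implies the last by Lemma \ref{lem:nec}.

For (\ref{ex2}), recall that $X_{k:n}^{\theta}>t$ exactly when at least $n-k+1$ observations exceed $t$. Hence
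\[
\prod_{i=1}^{n-k+1}\bar F(\theta_{(i)}t)\leq P(X_{k:n}^{\theta}>t)\leq\binom{n}{k-1}\prod_{i=1}^{n-k+1}\bar F(\theta_{(i)}t).
\]
Since $t^{-1}\log\bar F(t)\to-1$ as $t\to\infty$, we obtain
\[
t^{-1}\log P(X_{k:n}^{\theta}>t)\to-(n-k+1)\,m_k({\bm\theta}).
\]
The corresponding limit for $Y_{k:n}$ is $-(n-k+1)\lambda$. So $X_{k:n}^{\theta}\leq_{st}Y_{k:n}$ forces $\lambda\leq m_k({\bm\theta})$.
\end{proof}

As an illustration, consider a $2$-out-of-$3$ system with gamma components of shape $2$ and ${\bm\theta}=(1,2,3)$. It is larger than the homogeneous system in the likelihood ratio order exactly when $\lambda\geq114/49$, and smaller exactly when $\lambda\leq3/2$. At the arithmetic mean $\lambda=2$ the two systems are not comparable in this order.

For gamma baselines with shape $a>1$, the threshold in (\ref{ex1}) is the arithmetic mean when $k=n$, and it is $\sum\theta_i^{a+1}/\sum\theta_i^{a}$ when $k=1$. As $a\downarrow1$ the latter tends to $\sum\theta_i^2/\sum\theta_i$, whereas the threshold for exponential minima is $\sum\theta_i/n$. Thus the exact condition is discontinuous at the exponential distribution, and (\ref{ex1}) does not extend to $\alpha=\beta$.

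\begin{thebibliography}{99}

\bibitem[Balakrishnan and Zhao(2013)]{BZ13}
Balakrishnan, N. and Zhao, P. (2013). Ordering properties of order statistics from heterogeneous populations: a review with an emphasis on some recent developments. \emph{Probab. Engrg. Inform. Sci.} 27, 403--443.

\bibitem[Bon and P\u{a}lt\u{a}nea(2006)]{BP06}
Bon, J.-L. and P\u{a}lt\u{a}nea, E. (2006). Comparison of order statistics in a random sequence to the same statistics with i.i.d. variables. \emph{ESAIM Probab. Stat.} 10, 1--10.

\bibitem[Borcea et al.(2009)]{BBL09}
Borcea, J., Br\"and\'en, P. and Liggett, T.M. (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} 22, 521--567.

\bibitem[Br\"and\'en(2007)]{Br07}
Br\"and\'en, P. (2007). Polynomials with the half-plane property and matroid theory. \emph{Adv. Math.} 216, 302--320.

\bibitem[Dykstra et al.(1997)]{DKR97}
Dykstra, R., Kochar, S.C. and Rojo, J. (1997). Stochastic comparisons of parallel systems of heterogeneous exponential components. \emph{J. Statist. Plann. Inference} 65, 203--211.

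\bibitem[Fortuin et al.(1971)]{FKG71}
Fortuin, C.M., Kasteleyn, P.W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22, 89--103.

\bibitem[Hu(1995)]{Hu95}
Hu, T. (1995). Monotone coupling and stochastic ordering of order statistics. \emph{Systems Sci. Math. Sci.} 8, 209--214.

\bibitem[Khaledi et al.(2011)]{KFK11}
Khaledi, B.-E., Farsinezhad, S. and Kochar, S.C. (2011). Stochastic comparisons of order statistics in the scale model. \emph{J. Statist. Plann. Inference} 141, 276--286.

\bibitem[Kochar and Torrado(2015)]{KT15}
Kochar, S.C. and Torrado, N. (2015). On stochastic comparisons of largest order statistics in the scale model. \emph{Comm. Statist. Theory Methods}; arXiv:1506.03258.

\bibitem[Kochar and Xu(2007)]{KX07}
Kochar, S.C. and Xu, M. (2007). Stochastic comparisons of parallel systems when components have proportional hazard rates. \emph{Probab. Engrg. Inform. Sci.} 21, 597--609.

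\bibitem[Masoumifard(2019)]{M19}
Masoumifard, K. (2019). Equivalence of the hazard rate and usual stochastic orders for parallel systems. arXiv:1912.00798.

\bibitem[Pledger and Proschan(1971)]{PP71}
Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics} (J.S. Rustagi, ed.), 89--113. Academic Press, New York.

\bibitem[Shaked and Shanthikumar(2007)]{SS07}
Shaked, M. and Shanthikumar, J.G. (2007). \emph{Stochastic Orders}. Springer, New York.

\bibitem[Torrado and Kochar(2015)]{TK15}
Torrado, N. and Kochar, S.C. (2015). Stochastic order relations among parallel systems from Weibull distributions. \emph{J. Appl. Probab.} 52, 102--116; arXiv:1405.4270, whose numbering we follow.

\bibitem[Vaughan and Venables(1972)]{VV72}
Vaughan, R.J. and Venables, W.N. (1972). Permanent expressions for order statistic densities. \emph{J. Roy. Statist. Soc. Ser. B} 34, 308--310.

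\bibitem[Wang(2018)]{W18}
Wang, J. (2018). Likelihood ratio ordering of parallel systems with heterogeneous scaled components. \emph{Probab. Engrg. Inform. Sci.} 32, 460--468.

\bibitem[Wang and Zhao(2016)]{WZ16}
Wang, J. and Zhao, P. (2016). On likelihood ratio ordering of parallel systems with exponential components. \emph{Math. Methods Statist.} 25, 145--150.

\bibitem[Yu(2016)]{Yu16}
Yu, Y. (2016). On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564.

\bibitem[Zhao and Balakrishnan(2012)]{ZB12}
Zhao, P. and Balakrishnan, N. (2012). Stochastic comparisons of largest order statistics from multiple-outlier exponential models. \emph{Probab. Engrg. Inform. Sci.} 26, 159--182.

\bibitem[Zhao and Balakrishnan(2014)]{ZB14}
Zhao, P. and Balakrishnan, N. (2014). A stochastic inequality for the largest order statistics from heterogeneous gamma variables. \emph{J. Multivariate Anal.} 129, 145--150.

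\bibitem[Zhao et al.(2009)]{ZLB09}
Zhao, P., Li, X. and Balakrishnan, N. (2009). Likelihood ratio order of the second order statistic from independent heterogeneous exponential random variables. \emph{J. Multivariate Anal.} 100, 952--962.

\end{thebibliography}

\end{document}
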